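# Undirected Flow with Lower Bounds: No Constant Capacity Factor Replaces a Commodity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider undirected networks in which the load of each edge, the sum of the absolute values of its commodities, must lie between a lower and an upper bound. For every fixed $m$ and every constant $\rho$, it is shown to be NP-hard to distinguish networks that have a feasible $m$-commodity flow from networks that have none even after all upper bounds are multiplied by $\rho$. This remains true when a feasible $(m+1)$-commodity flow is supplied. For two commodities and $n$ edges, the factor $(\log n)^{1/22}$ is also intractable unless NP has quasi-polynomial time algorithms.

Flows with values in a finite-dimensional normed space are also considered. The worst-case capacity factor needed to pass from one such space to another is shown to equal the least distortion of a linear map between them. Both results follow from a construction that removes homologous edges from an undirected network.

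**KEY WORDS AND PHRASES:** dimension reduction, hardness of approximation, homologous flow, lower bounds, multicommodity flow, nowhere-zero flow, undirected graph

## 1. *Introduction*

In an undirected network with lower and upper bounds, conserved flows $f_1,\dots,f_m$ must satisfy

$$l(e)\le |f_1(e)|+\dots+|f_m(e)|\le u(e)$$

on every edge. The flows may contain cycles. Itai [9] proved that feasibility is NP-complete for one commodity, and his summary table records the same for two and for $m$. Additional commodities can help, since they may circulate and meet the lower bounds without canceling one another. When their number is unrestricted, Seymour [16] showed that a feasible circulation exists exactly when $l(e)\le u(D-e)$ for every cut $D$ and every $e\in D$. Arkin and Papadimitriou [1] gave a polynomial algorithm for that case.

We ask whether the problem becomes easy for fixed $m$ when the upper bounds may be exceeded by a constant factor. It does if all edges have the same bounds: by Seymour's 6-flow theorem [17], one commodity and a factor of 5 then replace any feasible circulation. Constant factors also suffice when costs are added [6]. For uniform bounds, vector-valued flows have been studied in the Euclidean norm [13], the Manhattan and Chebyshev norms [8], and arbitrary norms [18]. There the dimension affects only the constant.

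For general bounds, the closest earlier results concern metric embeddings. The diamond graphs of Newman and Rabinovich [14] (see also Brinkman and Charikar [5]) remain planar when their diagonals are added. Their duals satisfy Seymour's cut condition, yet need a factor $\Omega(\sqrt{\log n})$ for any fixed number of commodities. This bound neither separates $m$ commodities from $m+1$ nor gives computational hardness. Matoušek and Sidiropoulos [12] proved that embedding in a fixed dimension is hard to approximate. Their constraints involve all pairs of points, so planar duality does not turn them into flow problems.

We show that for each fixed $m$ the flow problem stays NP-hard under every constant factor, even on networks that are feasible with $m+1$ commodities. We also determine the exact factor needed to pass between any two finite-dimensional norms: in the worst case, no rerouting does better than applying one linear map to every edge. The corresponding statement for finite point sets is classical (see [4] for a quantitative form and [7] for the exact problem on graphs). There one can constrain the difference of any two points. A network has no such direct way to compare two edge values.

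Our tool is *homologous edges*, which are required to carry equal flow [3]. Itai removed them using directed edges, a second commodity, and exactly saturated capacities. Saturation is lost when capacities are relaxed. We instead substitute the network into itself repeatedly and show that, at some depth, the homologous edges carry nearly the right values on average. Tracking squared norms through a recursive graph is an idea from [10, 14]. Selecting a well-behaved depth is the coarse differentiation method of Eskin, Fisher, and Whyte, which Lee and Raghavendra [11] applied to flow-cut gaps. Those arguments concern maps on vertices; here they are adapted to flows.

## 2. *Removing Homologous Edges*

**2.1 DEFINITIONS.** A *network* $N$ is a finite undirected multigraph without isolated vertices, with real bounds $0\le l(e)\le u(e)$ and $u(e)>0$. Each edge has a reference direction in which its flow is measured. The *volume* of $N$ is $U(N)=\sum_e u(e)$. The network is *integral* if its bounds are integers; it then has at most $U(N)$ edges.

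A network may have disjoint nonempty *homologous classes* $H_1,\dots,H_r$, consisting of edges with lower bound zero. It is *ordinary* if $r=0$.

Let $Y$ be a finite-dimensional real normed space and let $\alpha\ge1$. A function $f:E\to Y$ is an *$\alpha$-pseudoflow* if it satisfies:

(a) $l(e)\le\|f(e)\|\le\alpha u(e)$ for every edge $e$;

(b) for each class $H_i$ there is a vector $v_i$ such that $f(e)=u(e)v_i$ for all $e\in H_i$.

For any $f:E\to Y$, let $\partial f(x)$ be the inflow minus the outflow at vertex $x$. The *leak* of $f$ on a vertex set $Z$ is $\sum_{x\in Z}\|\partial f(x)\|$. If no set is named, all vertices are meant. The net flow into $Z$ has norm at most the leak on $Z$. Changing one edge value by $y$ changes the leak by at most $2\|y\|$.

An *$\alpha$-flow* is an $\alpha$-pseudoflow with no leak. The network is *feasible in $Y$* if it has a 1-flow. It is *$(\alpha,\delta)$-infeasible in $Y$* if every $\alpha$-pseudoflow has leak at least $\delta U(N)$. Both properties survive multiplying all bounds by a positive number.

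Flows of $m$ commodities are flows in $\ell_1^m$. We work with circulations. To obtain the format of [9], subdivide each edge twice and attach a source and a terminal to one vertex by edges with bounds $(0,1)$. This does not affect the existence of an $\alpha$-flow in an ordinary network.

**2.2 THE CONSTRUCTION.** Let $N$ have $r\ge1$ classes, and put $H=H_r$, $U=U(N)$, and $W=\sum_{e\in H}u(e)$.

A *strand* is a temporary edge $\sigma=(p,p')$ with a *width* $c(\sigma)>0$. Put $s(\sigma)=c(\sigma)/W$. The strand is expanded as follows.

EXPANDING A STRAND

1. Delete $\sigma$.
2. On new vertices $x_\sigma$, add a copy $N_\sigma$ of $N$ without the edges of $H$. Multiply its bounds by $s(\sigma)$.
3. For each $e=(x,y)\in H$, add an *entering child* $(p,y_\sigma)$ and a *leaving child* $(x_\sigma,p')$. Both are strands of width $s(\sigma)u(e)$.

The entering children have total width $c(\sigma)$, and so do the leaving children.

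Generation 0 consists of one loop of width $W$. Generation $j+1$ consists of the children of generation $j$. The network $N^{(t)}$ is obtained by expanding generations $0,\dots,t-1$ and turning each strand $\sigma$ of generation $t$ into an edge with bounds $(0,c(\sigma))$. For $i<r$, its $i$th class consists of all copies of edges of $H_i$. Thus $N^{(t)}$ has $r-1$ classes.

LEMMA 2.1. *The volume of $N^{(t)}$ is at most $2^tU$. If $N$ is integral, a multiple of $N^{(t)}$ is integral and has volume at most $(2U)^{t+1}$. If $N$ is feasible in $Y$, so is $N^{(t)}$.*

PROOF. Generation $j$ has total width $2^jW$, so its scales $s(\sigma)$ sum to $2^j$. The volume is therefore $(2^t-1)(U-W)+2^tW\le2^tU$. If $N$ is integral, multiplication by $W^t\le U^t$ clears the denominators.

Let $f$ be a 1-flow of $N$, with $f(e)=u(e)v$ on $H$. Then $\|v\|\le1$. Give every strand $\sigma$ the value $c(\sigma)v$, and give $N_\sigma$ the values $s(\sigma)f$. Flow is conserved in generation 0, and each expansion preserves conservation. The bounds and the remaining classes are respected. Q.E.D.

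**2.3 CORRECTNESS OF THE CONSTRUCTION.** Choose a Euclidean norm $|\cdot|$ on $Y$ and a constant $\kappa$ with $|y|\le\|y\|\le\kappa|y|$. Fix an $\alpha$-pseudoflow $f$ of $N^{(t)}$, and let $\Lambda$ be its leak.

The *interior* of a strand $\sigma$ consists of the vertices created by expanding $\sigma$ and its descendants. Let $\Lambda(\sigma)$ be the leak on the interior. Strands of one generation have disjoint interiors, so their values $\Lambda(\sigma)$ sum to at most $\Lambda$.

In generation $t$, put $A(\sigma)=B(\sigma)=f(\sigma)$. In earlier generations, let $A(\sigma)$ be the sum of $A$ over the entering children, and $B(\sigma)$ the sum of $B$ over the leaving children. Then $A(\sigma)$ is the flow from the tail of $\sigma$ into its interior, and $B(\sigma)$ is the flow from the interior to the head. No other edges leave the interior, so

$$\|A(\sigma)-B(\sigma)\|\le\Lambda(\sigma).\tag{1}$$

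Put $z(\sigma)=A(\sigma)/c(\sigma)$. Induction from generation $t$ gives $\|z(\sigma)\|\le\alpha$.

Below, $\sigma$ ranges over generation $j$ and $\tau$ over all children of $\sigma$. For $j<t$ define

$$D_j=\frac1{2^{j+1}W}\sum_\sigma\sum_\tau c(\tau)\,|z(\tau)-z(\sigma)|^2 .$$

This measures how far the copies in generation $j$ are from obeying the homologous requirement.

LEMMA 2.2. $\sum_{j<t}D_j\le\alpha^2+2\alpha\Lambda/W$.

PROOF. Consider the vertices of $N_\sigma$ together with the interiors of the entering children. The flow into this set is $A(\sigma)$. The flow out of it is the sum of $A(\tau)$ over the leaving children. Since all the children together have width $2c(\sigma)$,

$$\Big|\sum_\tau c(\tau)\big(z(\tau)-z(\sigma)\big)\Big|=\Big|\sum_\tau A(\tau)-2A(\sigma)\Big|\le\Lambda(\sigma).$$

Apply the identity $|y-z|^2=|y|^2-|z|^2-2\langle z,y-z\rangle$ with $y=z(\tau)$ and $z=z(\sigma)$. This gives

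$$\sum_\tau c(\tau)|z(\tau)-z(\sigma)|^2\le\sum_\tau c(\tau)|z(\tau)|^2-2c(\sigma)|z(\sigma)|^2+2\alpha\Lambda(\sigma).$$

Let $Q_j=(2^jW)^{-1}\sum_\sigma c(\sigma)|z(\sigma)|^2$, so that $0\le Q_j\le\alpha^2$. Summing over generation $j$,

$$D_j\le Q_{j+1}-Q_j+\frac{\alpha\Lambda}{2^jW}.$$

The lemma follows by summing over $j$. Q.E.D.

LEMMA 2.3. *If $N$ is $(\alpha,\delta)$-infeasible in $Y$, then $\delta U\le\Lambda+2\kappa W\sqrt{D_j}$ for every $j<t$.*

PROOF. For $\sigma$ in generation $j$, define a function $g_\sigma$ on the edges of $N$. For $e\notin H$, it is the value of $f$ on the copy of $e$ in $N_\sigma$, divided by $s(\sigma)$. For $e\in H$, it is $u(e)z(\sigma)$. This is an $\alpha$-pseudoflow of $N$, so its leak is at least $\delta U$.

Compare $s(\sigma)\,\partial g_\sigma(x)$ with $\partial f(x_\sigma)$. They differ only in the contributions of the children:

- An entering child $\tau$ brings in $c(\tau)z(\sigma)$ in the first and $B(\tau)$ in the second.
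- A leaving child $\tau$ takes out $c(\tau)z(\sigma)$ in the first and $A(\tau)$ in the second.

By (1), replacing $B(\tau)$ by $A(\tau)=c(\tau)z(\tau)$ introduces an error of at most $\Lambda(\tau)$. These errors and the leak on the vertices of $N_\sigma$ total at most $\Lambda(\sigma)$. Hence

$$s(\sigma)\,\delta U\le\Lambda(\sigma)+\kappa\sum_\tau c(\tau)|z(\tau)-z(\sigma)|.$$

Sum over generation $j$ and apply the Cauchy–Schwarz inequality to obtain $2^j\delta U\le\Lambda+\kappa\,2^{j+1}W\sqrt{D_j}$. Now divide by $2^j$. Q.E.D.

THEOREM 2.1. *Let $0<\delta\le1$ and $t\ge32\kappa^2\alpha^2/\delta^2$. If $N$ is $(\alpha,\delta)$-infeasible in $Y$, then $N^{(t)}$ is $(\alpha,\delta2^{-t-1})$-infeasible in $Y$.*

PROOF. Suppose $\Lambda<\delta U/2$. By Lemma 2.2, some $j<t$ satisfies

$$W^2D_j\le(\alpha^2W^2+\alpha\delta UW)/t\le2\alpha^2U^2/t.$$

Then $2\kappa W\sqrt{D_j}\le\delta U/2$, contradicting Lemma 2.3. Therefore $\Lambda\ge\delta U/2$, which is at least $\delta2^{-t-1}U(N^{(t)})$ by Lemma 2.1. Q.E.D.

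## 3. *Flows in Two Different Norms*

Homologous classes can express any finite list of norm constraints on a linear map. Fix nonzero finite-dimensional normed spaces $X$ and $Y$ and a number $\alpha\ge1$. An *$\alpha$-embedding* is a linear map $T:X\to Y$ with $\|x\|\le\|Tx\|\le\alpha\|x\|$ for all $x$.

LEMMA 3.1. *If there is no $\alpha$-embedding, then some network with $\dim X$ classes is feasible in $X$ and is $(\alpha,\delta)$-infeasible in $Y$ for some $\delta>0$.*

PROOF. Let $x_1,\dots,x_r$ be a basis of unit vectors of $X$. For nonzero $a\in\mathbb Z^r$, put $x_a=\sum a_ix_i$ and consider the condition

$$\|x_a\|\le\Big\|\sum_i a_iv_i\Big\|\le\alpha\|x_a\|\tag{2}$$

on vectors $v_1,\dots,v_r\in Y$ of norm at most $\alpha$. If (2) held for all $a$, then $x_i\mapsto v_i$ would be an $\alpha$-embedding, by homogeneity and continuity. By compactness, there is a finite set $K$ of vectors $a$ for which (2) cannot hold simultaneously. We may assume that $K$ contains the coordinate vectors.

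For each $a\in K$, take two new vertices and an edge $e_a$ between them with both bounds equal to $\|x_a\|$. For each $i$ with $a_i\ne0$, join the same vertices by an edge of class $H_i$ with bounds $(0,|a_i|)$. Direct it against $e_a$ if $a_i>0$, and along $e_a$ otherwise.

Conservation says that $f(e_a)=\sum a_iv_i$. Thus the choice $v_i=x_i$ gives a 1-flow in $X$, and there is no $\alpha$-flow in $Y$. The $\alpha$-pseudoflows in $Y$ form a compact set, so their leak is bounded away from zero. Q.E.D.

THEOREM 3.1. *The following are equivalent for nonzero finite-dimensional normed spaces $X,Y$ and $\alpha\ge1$.*

(i) *Every ordinary network that is feasible in $X$ has an $\alpha$-flow in $Y$.*

(ii) *There is an $\alpha$-embedding of $X$ in $Y$.*

*If they fail, there is a counterexample to* (i) *with $l=u$ on every edge.*

PROOF. If $T$ is an $\alpha$-embedding and $f$ is a 1-flow in $X$, then $Tf$ is an $\alpha$-flow in $Y$.

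If (ii) fails, take the network of Lemma 3.1 and remove its classes one at a time. By Lemma 2.1 and Theorem 2.1, the resulting ordinary network has a 1-flow $f$ in $X$ and no $\alpha$-flow in $Y$. Delete the edges with $f(e)=0$, and set both bounds to $\|f(e)\|$ on the rest. This only tightens the constraints, and $f$ remains feasible. Q.E.D.

There is no injective linear map from $\ell_1^{m+1}$ to $\ell_1^m$, so we have the following.

COROLLARY 3.2. *For every $m$ and $\alpha$, some ordinary network with $l=u$ is feasible with $m+1$ commodities and has no $\alpha$-flow with $m$ commodities.*

The forward and backward paths of [9] work with the two flows $f_1+f_2$ and $f_1-f_2$. They rely on the identity $|f_1|+|f_2|=\max(|f_1+f_2|,|f_1-f_2|)$. One might hope to express the loads of $m$ commodities as the maximum load of a few single-commodity flows, chosen with full knowledge of the network. Exponentially many are needed.

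COROLLARY 3.3. *If every ordinary network feasible in $\ell_1^m$ has an $\alpha$-flow in $\ell_\infty^k$, then $k\ge\frac12\exp(m/(2\alpha^2))$. For $\alpha=1$, the least such $k$ is $2^{m-1}$.*

PROOF. Theorem 3.1 gives a $k\times m$ matrix $T$ that is an $\alpha$-embedding. Its entries have absolute value at most $\alpha$. For every $x\in\{\pm1\}^m$, some coordinate of $Tx$ has absolute value at least $m$. By Hoeffding's inequality, a given coordinate does so for at most a fraction $2\exp(-m/(2\alpha^2))$ of these $x$. This proves the first claim.

For $\alpha=1$, the $2k$ inequalities $\pm(Tx)_i\le1$ define the unit ball of $\ell_1^m$, which has $2^m$ facets. Conversely, the $2^{m-1}$ sums $x_1\pm\dots\pm x_m$ give a 1-embedding. Q.E.D.

## 4. *Hardness for Every Fixed Number of Commodities*

**4.1 THE BASE OF THE INDUCTION.** A *formula* is a list of $q$ clauses $\mathrm{NAE}(a,b,c)$, each requiring that its three literals are not all equal. Variables may repeat within a clause. A formula is *$\gamma$-unsatisfiable* if every assignment violates at least $\gamma q$ clauses.

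We use a standard consequence of the PCP theorem [2]: there are integers $d\ge3$ and $1/\gamma\ge1$ such that it is NP-hard to distinguish satisfiable from $\gamma$-unsatisfiable formulas in which each variable occurs at most $d$ times.

To derive this from the gap version of 3SAT, replace $a\vee b\vee c$ by $\mathrm{NAE}(a,b,w)$ and $\mathrm{NAE}(\bar w,c,z)$, where $w$ is new and $z$ is common to all clauses. Then apply the expander replacement of [15], writing $x=y$ as $\mathrm{NAE}(x,\bar y,\bar y)$. All formulas below have at most $d$ occurrences per variable.

LEMMA 4.1. *From a formula and an integer $\alpha\ge1$, one can construct an ordinary integral network $N_1$ of volume at most $48\alpha^4q$ such that:*

(a) *$N_1$ is feasible in $\ell_1^2$;*

(b) *if the formula is satisfiable, $N_1$ is feasible in $\mathbb R$;*

(c) *if it is $\gamma$-unsatisfiable, $N_1$ is $(\alpha,\delta_1)$-infeasible in $\mathbb R$, where $\delta_1=\gamma/(48(d+1)\alpha^3)$.*

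PROOF. Put $b=\alpha^2$. Take a vertex $o$ and a vertex for each clause. For each occurrence of a variable, take a path of $4b$ vertices. Its *middle edge* divides it into two halves of $2b$ vertices. Join the paths of each variable into a consistently directed cycle by edges called *links*.

Links have bounds $(\alpha,\alpha)$, middle edges have bounds $(\alpha+b,\alpha+2b)$, and the other cycle edges have bounds $(\alpha,\alpha+2b)$.

Each cycle vertex has one more edge, its *tap*, with bounds $(0,1)$. For a positive occurrence in clause $C$, the taps lead from $o$ to the first half and from the second half to $C$. For a negative occurrence, interchange $o$ and $C$. Let $\varepsilon=\pm1$ denote the sign of an occurrence. Each occurrence contributes at most $4b(\alpha+2b+1)\le16\alpha^4$ to the volume.

Choose a number $\mu\in\{\pm\frac12,\pm1\}$ for each occurrence. Send $\mu$ through each of its taps and zero through the links, and extend by conservation along the paths. The resulting function $h$ lies between $0$ and $2b\mu$ on the path and equals $2b\mu$ on the middle edge. If $\sum\varepsilon\mu=0$ in every clause, then $h$ is conserved at the clause vertices, and hence also at $o$.

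(a) In each clause, give $\varepsilon\mu$ the values $1,-\frac12,-\frac12$. Let one commodity be $h$, and let the other send $\alpha$ around each cycle. All bounds hold.

(b) Write a satisfying assignment as signs $\theta_x$. In each clause, one of the three signs $\varepsilon\theta_x$ differs from the other two. Give that occurrence $\mu=\theta_x$ and the other two $\mu=\theta_x/2$. Add to $h$ a circulation of $\alpha\theta_x$ around the cycle of each $x$. There is no cancellation, so all bounds hold.

(c) Let $f$ be an $\alpha$-pseudoflow with leak $\Lambda$. Call a variable *broken* if $f$ takes both signs on its cycle. At a vertex where the sign changes, the two cycle values differ by at least $2\alpha$, while the tap carries at most $\alpha$. Thus at most $\Lambda/\alpha$ variables are broken. Assign each unbroken variable the sign of its cycle, and assign the broken ones arbitrarily.

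Suppose a clause $C$ is violated and has no broken variable. Let $Z_C$ consist of $C$ and the three half-paths whose taps meet $C$. The boundary of $Z_C$ consists of three middle edges and at most three links. The inflows $\varepsilon f(e)$ through the middle edges have the same sign, and each has absolute value at least $\alpha+b$. Each link carries at most $\alpha^2=b$. Hence the leak on $Z_C$ is at least $3\alpha$.

The sets $Z_C$ are disjoint, so $\gamma q\le d\Lambda/\alpha+\Lambda/(3\alpha)$. Therefore $\Lambda\ge\gamma\alpha q/(d+1)\ge\delta_1U(N_1)$. Q.E.D.

**4.2 ADDING A COMMODITY.** The next construction uses one homologous class, with vector $v$, to keep edge values away from the whole line spanned by $v$. Projecting along that line then removes one dimension.

LEMMA 4.2. *Let $N$ be an ordinary network, and let $\alpha$ and $1/\delta$ be positive integers. One can construct a network $N^*$ with one class such that, for every $k\ge1$:*

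(a) *if $N$ is feasible in $\ell_1^k$, then $N^*$ is feasible in $\ell_1^{k+1}$;*

(b) *if $N$ is $(\alpha,\delta)$-infeasible in $\ell_2^k$, then $N^*$ is $(\alpha,\delta^*)$-infeasible in $\ell_2^{k+1}$, where $\delta^*=\delta^2/(600\alpha^3)$.*

*If $N$ is integral, a multiple of $N^*$ is integral and has volume at most $400\alpha^4\delta^{-2}U(N)$.*

PROOF. Put $U=U(N)$, $\eta=\delta/(4\alpha)$, and $S=2\alpha/\eta=8\alpha^2/\delta$. Replace each edge $e$ by a path $e_{-S},\dots,e_S$ directed like $e$, where $e_j$ has bounds

$$\big(l(e),\ (1+|j|\eta)u(e)\big).$$

For $j\ne0$, join the ends of $e_j$ by a homologous edge with bounds $(0,|j|\eta u(e))$. Direct it along $e_j$ if $j>0$, and against $e_j$ if $j<0$. Finally, add a separate directed cycle of two edges. One is homologous with bounds $(0,U)$, and the other has bounds $(U,U)$.

The volume is at most $(2S+1)(1+4\alpha)U+2U\le100\alpha^3U/\delta$. If $N$ is integral, multiplication by $1/\eta$ clears the denominators.

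(a) Let $f$ be a 1-flow in $\ell_1^k$. Take the new coordinate vector as the vector $v$ of the class. Put $(f(e),-j\eta u(e))$ on $e_j$, and send $Uv$ around the separate cycle. This is a 1-flow.

(b) Let $f$ be an $\alpha$-pseudoflow in $\ell_2^{k+1}$ with leak $\Lambda$ and class vector $v$. Then $|v|\le\alpha$. It suffices to prove $\Lambda\ge\delta U/6$. If $|v|<\frac12$, the separate cycle alone has leak at least $U$. So assume $|v|\ge\frac12$.

The total flow between the ends of $e_j$ is

$$\varphi_j(e)=f(e_j)+j\eta u(e)v.$$

Let $\Lambda_e$ be the leak on the inner vertices of the path replacing $e$. Then

$$\sum_{j=-S}^{S-1}|\varphi_{j+1}(e)-\varphi_j(e)|=\Lambda_e.\tag{3}$$

In particular, $|\varphi_{-S}(e)-\varphi_0(e)|+|\varphi_S(e)-\varphi_0(e)|\le\Lambda_e$. Hence $\varphi_0$, as a function on the edges of $N$, has leak at most $\Lambda$.

Let $g(e)$ be the orthogonal projection of $\varphi_0(e)=f(e_0)$ on $v^\perp$, which is isometric to $\ell_2^k$. Then $g$ has leak at most $\Lambda$, and $|g(e)|\le\alpha u(e)$.

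Write $\varphi_0(e)=g(e)+\lambda u(e)v$. Since $|\lambda|\le\alpha/|v|\le S\eta$, some $j\in\{-S,\dots,S\}$ has $|\lambda-j\eta|\le\eta$. For this $j$,

$$f(e_j)=g(e)+(\lambda-j\eta)u(e)v+\varphi_j(e)-\varphi_0(e).$$

The lower bound on $e_j$ and (3) now give

$$l(e)\le|g(e)|+\delta u(e)/4+\Lambda_e.$$

Wherever $|g(e)|<l(e)$, replace $g(e)$ by a nearest vector of $v^\perp$ of length $l(e)$. These changes total at most $\delta U/4+\Lambda$. The result is an $\alpha$-pseudoflow of $N$ with leak at most $3\Lambda+\delta U/2$. By hypothesis this is at least $\delta U$, so $\Lambda\ge\delta U/6$. Q.E.D.

**4.3 FROM ONE COMMODITY TO $m$.** Start with the network $N_1$ and the number $\delta_1$ of Lemma 4.1. Given $N_k$ and $\delta_k$, obtain $N_k^*$ and $\delta_k^*$ from Lemma 4.2, and put

$$t_k=32\alpha^2/(\delta_k^*)^2,\qquad N_{k+1}=(N_k^*)^{(t_k)},\qquad\delta_{k+1}=\delta_k^*\,2^{-t_k-1}.$$

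The numbers $t_k$ and $1/\delta_k$ are integers that depend only on $k$ and $\alpha$. Each network is scaled to be integral, as in Lemmas 2.1 and 4.2.

LEMMA 4.3. *The network $N_m$ is ordinary and is feasible with $m+1$ commodities. If the formula is satisfiable, it is feasible with $m$ commodities. If the formula is $\gamma$-unsatisfiable, it has no $\rho$-flow with $m$ commodities for $1\le\rho\le\alpha/\sqrt m$.*

PROOF. The feasibility claims follow by induction from Lemmas 4.1, 4.2(a), and 2.1.

If the formula is $\gamma$-unsatisfiable, then $N_m$ is $(\alpha,\delta_m)$-infeasible in $\ell_2^m$. This follows by induction from Lemmas 4.1(c) and 4.2(b) and Theorem 2.1 with $\kappa=1$. Since $\|y\|_1\le\sqrt m\,|y|\le\sqrt m\,\|y\|_1$, a $\rho$-flow $f$ in $\ell_1^m$ would give an $\alpha$-flow $\sqrt m\,f$ in $\ell_2^m$. This is impossible. Q.E.D.

THEOREM 4.1. *Fix an integer $m\ge1$ and a number $\rho\ge1$. It is NP-hard to distinguish ordinary networks that are feasible with $m$ commodities from those that have no $\rho$-flow with $m$ commodities. This holds even if the bounds are integers written in unary and a feasible $(m+1)$-commodity flow is part of the input.*

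PROOF. Apply Lemma 4.3 with $\alpha=\lceil\rho\sqrt m\,\rceil$. All $t_k$ and $\delta_k$ are then constants. By Lemmas 2.1, 4.1, and 4.2, the volume of $N_m$ is polynomial in $q$. The proofs of these lemmas construct the network and its $(m+1)$-commodity flow in time polynomial in that volume. Q.E.D.

THEOREM 4.2. *Let $n$ denote the number of edges of an ordinary network, and let $\rho(n)=(\log_2 n)^{1/22}$.*

(a) *There are arbitrarily large networks that are feasible with three commodities and have no $\rho(n)$-flow with two.*

(b) *Unless every problem in NP has a quasi-polynomial time algorithm, no polynomial time algorithm distinguishes networks that are feasible with two commodities from those that have no $\rho(n)$-flow with two.*

PROOF. We have $1/\delta_1=O(\alpha^3)$, $1/\delta_1^*=O(\alpha^9)$, and $t_1=O(\alpha^{20})$. Hence the network $N_2$ satisfies

$$\log n\le\log U(N_2)=O\big(\alpha^{20}\log(2\alpha q)\big).$$

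If $\alpha\ge\log_2q$, this is $O(\alpha^{21})$. For large $\alpha$ we then have $\rho(n)\le\alpha/\sqrt2$, and Lemma 4.3 applies.

For (a), use the single clause $\mathrm{NAE}(x,x,x)$ and let $\alpha$ grow. For (b), take $\alpha=\lceil\log_2q\rceil$; the reduction runs in time $2^{O(\log^{21}q)}$. Q.E.D.

*Notes.* (1) All norms on $\mathbb R^m$ are equivalent and $\rho$ is arbitrary. The NP-hardness in Theorem 4.1 therefore holds for flows in any fixed nonzero finite-dimensional normed space, including complex-valued flows.

(2) The degree of the polynomial reduction in Theorem 4.1 grows like a tower of exponentials in $m$. The exponent $1/22$ has not been optimized.

## 5. *Conclusions*

With uniform bounds, a constant capacity factor makes the number of commodities irrelevant. With general bounds, no constant factor saves even one commodity or makes the problem tractable, unless P = NP in the latter case. Table I lists what can be done for a network known to be feasible with a fixed number $m\ge2$ of commodities.

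TABLE I. FINDING A $\rho$-FLOW WITH $k$ COMMODITIES

| Bounds | $k$ | Result |
|---|---|---|
| Uniform | $1$ | Exists for $\rho=5$ [17] |
| General | $m-1$ | Need not exist, for any constant $\rho$ (Corollary 3.2) |
| General | $m$ | NP-hard for every constant $\rho$ (Theorem 4.1) |
| General | Unrestricted | Polynomial for $\rho=1$ [1, 16] |

Two questions remain open. The first is whether a fixed number $k>m$ of commodities permits a constant factor in polynomial time. The second is whether a power of $\log n$ is intractable for every fixed $m$, as it is for two.
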